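# The worst case of the node-wise maximum mean cut algorithm for the minimum cost circulation problem

Claude

*Autonomous unpublished manuscript*

Hassin showed that the dual algorithm which selects node-wise maximum mean cuts can take exponentially many iterations. We determine its worst case, up to a constant factor in the exponent, when ties are broken in favor of the largest cut. On networks with $m$ arcs and treewidth at most $w\le\sqrt m/4$, the worst case is $2^{\Theta(w\log^2(m/w^2))}$ iterations. It is $2^{\Theta(\sqrt m)}$ on general networks and $m^{\Theta(\log m)}$ on planar ones. The lower bounds hold for every tie-breaking rule. They show that the algorithm is not polynomial even on outerplanar networks of maximum degree three, and they raise the bound for $n$ nodes without parallel arcs from $\Omega(2^n)$ to $\Omega(3^n)$. With unfavorable tie-breaking and irrational costs, the algorithm may fail to terminate on five nodes.

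network flow; minimum cost circulation; dual algorithm; parametric programming

## 1. Introduction

Consider a directed graph $G=(N,A)$ with $n$ nodes and $m$ arcs. Parallel arcs are allowed, but loops and isolated nodes are not. For a flow $x\in R^{A}$, the *excess* $e_i(x)$ is the flow into node $i$ minus the flow out of it. We study the problem

$$\text{Minimize}\ \sum_{a\in A}c_ax_a \tag{1.1}$$

subject to

$$e_i(x)=0,\quad i\in N,\qquad\qquad l_a\le x_a\le u_a,\quad a\in A.$$

The data are real numbers of either sign, and (1.1) is assumed to be feasible. Given *prices* $p\in R^N$, the *reduced cost* of $a=(i,j)$ is $c^p_a=c_a-p_i+p_j$. The dual of (1.1) is

$$\text{Maximize}\ D(p)=\sum_{a\in A}\min\{l_ac^p_a,\ u_ac^p_a\}. \tag{1.2}$$

The *modified bounds* $(l^p_a,u^p_a)$ are $(l_a,l_a)$, $(l_a,u_a)$ or $(u_a,u_a)$, according as $c^p_a$ is positive, zero or negative. A *cut* is a nonempty set $M\subseteq N$. Its *surplus*

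$$S^p(M)=\sum_{a\text{ enters }M}l^p_a-\sum_{a\text{ leaves }M}u^p_a$$

is the rate at which $D$ grows when the prices in $M$ are raised together. Let $\nu(p)=\max_M S^p(M)/|M|$. Since $S^p(N)=0$, we have $\nu(p)\ge0$.

As long as $\nu(p)>0$, the *node-wise maximum mean cut algorithm* selects a cut attaining $\nu(p)$. It raises the prices in this cut until an arc *blocks*, that is, until the nonzero reduced cost of an arc with $l_a<u_a$ becomes zero. Some arc must block, because $D$ is bounded above.

Canceling minimum mean cycles is strongly polynomial (Goldberg and Tarjan, 1989), and so is canceling cuts of maximum surplus per arc (Ervolina and McCormick, 1993). Averaging over nodes behaves differently:

**Theorem 1.1** (Hassin, 1992). *There are networks with $n$ nodes and $\Theta(n^2)$ arcs, none of them parallel, on which the node-wise maximum mean cut algorithm takes $\Omega(2^n)$ iterations.*

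We know of no later improvement of this theorem and of no matching upper bound. This paper gives both. It will be seen that the union of all maximum mean cuts is a maximum mean cut. The *largest cut rule* always selects this union. Treewidth and planarity refer to the underlying undirected graph, and $\log$ is to base 2.

**Theorem 1.2.** *Under the largest cut rule, the worst-case number of iterations is*

(i) $2^{\Theta(w\log^2(m/w^2))}$ *on networks with at most $m$ arcs and treewidth at most $w$, uniformly for integers $w\ge1$ and $m\ge16w^2$;*

(ii) $2^{\Theta(\sqrt m)}$ *on networks with at most $m$ arcs;*

(iii) $m^{\Theta(\log m)}$ *on planar networks with at most $m$ arcs, and already on trees with parallel arcs and on simple outerplanar networks of maximum degree three;*

(iv) *between $k(k+1)^{n-2}-1$ and $(k+1)^{O(n)}$ on networks with $n$ nodes and at most $k$ arcs between any two nodes.*

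*The upper bounds hold for real data and arbitrary initial prices. The lower bounds use integer data and zero initial prices, and they hold for every tie-breaking rule.*

The lower bound in (ii) already follows from Theorem 1.1. The upper bound shows that Hassin's example is extremal up to the constant in the exponent. It also shows that, under the largest cut rule, $2^{\Omega(n)}$ iterations require $\Omega(n^2)$ arcs.

Section 2 relates the algorithm to a parametric flow problem. Sections 3 and 4 prove the lower and upper bounds. Section 5 shows that the upper bounds fail if ties may be broken arbitrarily.

## 2. The parametric approach

Replacing the costs by the initial reduced costs, we assume that the algorithm starts at $p^0=0$. Denote its successive price vectors by $p^t$ and its cuts by $M_t$. Let $\nu_t=\nu(p^t)$ and $\nu_{-1}=\infty$.

A flow $x$ is *compatible* with $p$ if $l^p\le x\le u^p$. A *residual path* then uses arcs with $x_a<u^p_a$ forward and arcs with $x_a>l^p_a$ backward. For a compatible flow and any cut,

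$$S^p(M)\le\sum_{i\in M}e_i(x), \tag{2.1}$$

with equality if and only if no residual path leaves $M$.

Hassin (1992) characterized $\nu(p)$ as the least possible maximum excess of a compatible flow. This suggests the following program, with a parameter $\lambda\ge0$:

$$\text{Minimize}\ \sum_{a\in A}c_ax_a \tag{2.2}$$

subject to

$$e_i(x)\le\lambda,\quad i\in N,\qquad\qquad l\le x\le u.$$

Call $(p,x)$ a *$\lambda$-pair* if $p\ge0$, $x$ is compatible with $p$, and $e_i(x)\le\lambda$ for all $i$, with equality whenever $p_i>0$. Call $p$ *$\lambda$-optimal* if it belongs to a $\lambda$-pair. These are the feasibility and complementary slackness conditions for (2.2) and its dual. Hence the flow of a $\lambda$-pair solves (2.2), and a $\lambda$-optimal vector forms a $\lambda$-pair with *every* solution of (2.2).

**Theorem 2.1.** *However ties are broken, the sequence $\nu_t$ is nonincreasing, and $p^t$ is $\lambda$-optimal for every real $\lambda$ with $\nu_t\le\lambda\le\nu_{t-1}$.*

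**Proof.** Let $p\ge0$ and $\lambda\ge\nu(p)$. Suppose that some flow $y$ compatible with $p$ has $e_i(y)\ge\lambda$ whenever $p_i>0$. We claim that $p$ is $\lambda$-optimal.

Among such flows choose $y$ minimizing $\sum_i\max\{0,e_i(y)-\lambda\}$. If the minimum is zero, then $(p,y)$ is a $\lambda$-pair. Otherwise, let $M$ consist of the nodes with excess above $\lambda$ and all nodes reachable from them by residual paths. No node of $M$ has excess below $\lambda$, since sending a little flow to it would improve $y$. Equality holds in (2.1), so $S^p(M)>\lambda|M|$. This contradicts $\lambda\ge\nu(p)$ and proves the claim.

The claim gives the theorem for $t=0$. Suppose now that $(p^t,x)$ is a $\nu_t$-pair and $\nu_t>0$. Then

$$\nu_t|M_t|=S^{p^t}(M_t)\le\sum_{i\in M_t}e_i(x)\le\nu_t|M_t|.$$

Thus every node of $M_t$ has excess $\nu_t$. Moreover, the arcs leaving $M_t$ are at their modified upper bounds, and those entering it are at their modified lower bounds.

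The iteration decreases the reduced cost of each leaving arc. If this cost was nonpositive, then $x_a=u_a$. If it was positive, then $x_a=l_a$, and either the cost remains nonnegative or $l_a=u_a$. In each case compatibility is preserved. Entering arcs are symmetric, and other arcs are unaffected.

Hence $(p^{t+1},x)$ is also a $\nu_t$-pair, and (2.1) gives $\nu_{t+1}\le\nu_t$. The claim, applied to $p^{t+1}$ with $y=x$, completes the induction. □

We can now certify that a price vector is visited without following the iterations. Call a $\lambda$-pair *strict* if every node is joined to a node with excess below $\lambda$ by an undirected path, possibly empty, of arcs with $l_a<x_a<u_a$.

**Lemma 2.2.** *If $(p,x)$ is a strict $\lambda$-pair, then every finite run of the algorithm visits $p$.*

**Proof.** The last value of $\nu_t$ is zero, so by Theorem 2.1 some $p^t$ is $\lambda$-optimal. Then $(p^t,x)$ is a $\lambda$-pair. Both $p$ and $p^t$ vanish at nodes with excess below $\lambda$, and both give zero reduced cost to arcs with $l_a<x_a<u_a$. By strictness, $p^t=p$. □

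The next lemma is the only place where the tie-breaking rule enters the upper bounds. For related monotonicity and tie-breaking arguments concerning most positive cuts, see Hassin (1983) and Fujishige, Murota and Shioura (2015).

**Lemma 2.3.** *At each iteration, the union of all maximum mean cuts is a maximum mean cut. Under the largest cut rule, at most $n$ iterations have the same value of $\nu_t$.*

**Proof.** Let $(p^t,x)$ be a $\nu_t$-pair, and call a node *deficient* if its excess is below $\nu_t$. By (2.1), a cut has maximum mean exactly when it contains no deficient node and no residual path leaves it. The nodes from which no deficient node is reachable form such a cut, and it contains all the others.

Suppose that this cut is $M_t$ and that $\nu_{t+1}=\nu_t$. By the proof of Theorem 2.1, the same flow $x$ serves for $p^{t+1}$. Residual paths to deficient nodes avoid $M_t$, so they survive the iteration. The blocking arc provides a new residual step out of $M_t$. Therefore $M_{t+1}$ is a proper subset of $M_t$. □

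## 3. The lower bounds

Hassin's example joins all pairs of nodes and uses geometric costs and rapidly growing capacities to obtain a binary recursion. We extend this idea to an arbitrary base and to graphs that need not be dense.

A *scheme of depth $L\ge1$* is a directed graph without isolated nodes, whose nodes have *levels* in $\{0,\dots,L\}$. A node of level $j$ has exactly $j$ successors, one at each of the levels $0,\dots,j-1$. At least one node has level $L$.

Given a scheme with $n$ nodes and an integer $k\ge1$, let

$$B=k+1,\qquad h_r=B^{L-r}\ \ (1\le r\le L),\qquad \tau_r=(n^2B)^{L+1-r}\ \ (1\le r\le L+1).$$

For a node $v$ of level $j$ and $1\le r\le j$, replace the edge from $v$ to its successor of level $r-1$ by a *bundle* $(v,r)$ of $k$ parallel arcs. Arc $s$ of the bundle, $s=1,\dots,k$, has

$$\text{cost}\ \ sh_r-h_j,\qquad\text{bounds}\ \ \begin{cases}[-\tau_1,0],&r=1,\\ [0,\tau_r],&r\ge2.\end{cases} \tag{3.1}$$

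A *$\sigma$-expansion* of this network replaces every node by a tree with $\sigma$ nodes. Each old arc is attached to arbitrary nodes in the trees of its two ends. The tree arcs are oriented arbitrarily and have cost zero and bounds $[-U,U]$. Here $U=1+2\sum_a\max\{|l_a|,|u_a|\}$, the sum being over the old arcs. The zero flow is feasible in all these networks.

**Theorem 3.1.** *On network (3.1), and on each of its expansions, every run starting at $p=0$ has at least $k(k+1)^{L-1}-1$ iterations.*

**Proof.** Fix digits $d_1,\dots,d_L\in\{0,\dots,k\}$ with $d_1<k$. Define

$$p_v=\sum_{r=1}^jd_rh_r\quad\text{for $v$ of level $j$},\qquad\qquad\lambda=k\tau_1-\sum_{r=1}^Ld_r\tau_r-1.$$

A price at level $L$ is the integer with these digits in base $B$, so we obtain $kB^{L-1}$ distinct vectors. By Lemma 2.2, it suffices to complete each of them to a strict pair.

Downward induction on $j$ gives

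$$1+\sum_{r=j+1}^Lk\tau_r\le B\tau_{j+1},\qquad1\le j\le L. \tag{3.2}$$

In particular, $\lambda\ge\tau_1-B\tau_2>0$.

Let $v$ have level $j\ge1$. Since $h_r-h_j=\sum_{i=r+1}^jkh_i$, the reduced cost of arc $s$ in bundle $(v,r)$ is

$$sh_r-h_j-\sum_{i=r}^jd_ih_i=(s-1-d_r)h_r+\sum_{i=r+1}^j(k-d_i)h_i.$$

The last sum lies in $[0,h_r)$. Thus the reduced cost is negative exactly when $s\le d_r$. It is zero exactly when $r$ is the last index in $\{1,\dots,j\}$ with $d_r<k$, and $s=d_r+1$. Since $d_1<k$, exactly one arc $a_v$ leaving $v$ has zero reduced cost. Following these arcs from any node leads to level zero.

Let $y$ put the arcs of negative reduced cost at their upper bounds and all others at their lower bounds. The flow out of $v$ is $\sum_{r\le j}d_r\tau_r-k\tau_1$. The flow into $v$, say $I_v$, lies between $0$ and $(n-1)k\tau_{j+1}$. Hence

$$\Delta_v:=e_v(y)-\lambda=I_v+1+\sum_{r=j+1}^Ld_r\tau_r,$$

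and (3.2) gives $0<\Delta_v\le nB\tau_{j+1}$.

From every node $v$ of positive level, send $\Delta_v$ additional units to level zero along the arcs of zero reduced cost. Call the resulting flow $x$. If $v$ has level $j$, the arc $a_v$ receives contributions from fewer than $n$ nodes, all of level at least $j$. Their sum is positive and less than $n^2B\tau_{j+1}=\tau_j$. The two bounds of $a_v$ differ by at least $\tau_j$, so its flow lies strictly between them.

Thus $x$ is compatible with $p$, and every node of positive level has excess $\lambda$. A node of level zero has price zero. It meets only entering arcs with upper bound zero, so its excess is at most $0<\lambda$. Therefore $(p,x)$ is a strict $\lambda$-pair.

In a $\sigma$-expansion, give all nodes of the tree of $v$ the price $p_v$. Keep $x$ on the old arcs, and choose the flows in this tree so that each of its nodes has excess $e_v(x)/\sigma$. These flows have absolute value at most $2\sum_a|x_a|<U$. The result is a strict $(\lambda/\sigma)$-pair. □

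We first apply the theorem to dense networks.

**Corollary 3.2.** *For every tie-breaking rule, there are networks with $n$ nodes which require at least*

(a) $k(k+1)^{n-2}-1$ *iterations, with $k$ arcs between any two nodes;*

(b) $2\cdot3^{n-2}-1$ *iterations, with one arc in each direction between any two nodes;*

(c) $4\cdot5^{n/2-2}-1$ *iterations, for even $n\ge4$, with a single arc between any two nodes.*

**Proof.** For (a), use the scheme with one node at each level.

For (b), take $k=2$ and reverse one arc of each bundle. To *reverse* an arc is to exchange its ends, negate its cost, and replace $[l_a,u_a]$ by $[-u_a,-l_a]$. This changes neither the surpluses nor the step lengths.

For (c), take $n/2$ nodes, $k=4$ and a 2-expansion. Attach the four arcs of each bundle to four different pairs of nodes. □

Since $\sqrt5>2$, part (c) improves Theorem 1.1 even when opposite arcs are forbidden. For sparse networks we give the nodes separate copies of their successors.

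**Corollary 3.3.** *For all integers $b,q\ge1$, there is a network of treewidth at most $2b-1$, with at most $4^qb^2$ arcs, on which every run from $p=0$ has at least $2^{bq^2}-1$ iterations. For $b=1$ it is a tree with parallel arcs.*

*There is also a simple outerplanar network of maximum degree three, with $O(q4^q)$ nodes, on which every run from $p=0$ has at least $2^{q^2}-1$ iterations.*

**Proof.** Let $T$ be the rooted tree whose root has rank $q$, and in which a vertex of rank $\rho$ has one child of each rank $1,\dots,\rho-1$. It has $2^{q-1}$ vertices.

With each vertex of rank $\rho$ associate a *block* of $b$ nodes, of levels $(\rho-1)b+1,\dots,\rho b$, and a private node of level zero. The successors of a node in the block are the private node, the lower nodes of the block, and all nodes in the blocks of the children. This is a scheme of depth $bq$ with at most $2^qb^2$ edges.

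For a tree decomposition, take a bag for each block together with its private node. Between the bags of adjacent vertices of $T$, insert a bag containing both blocks. No bag has more than $2b$ nodes. Theorem 3.1 with $k=2^q$ proves the first assertion.

For $b=1$ the scheme is a tree with $2^q$ nodes, each of degree at most $q$. Expand every node into a comb: a path of $q$ nodes, from each of which hangs a *tooth*, a path of $k$ further nodes. Give each bundle its own tooth at either end, and let its $s$-th arc join the $s$-th nodes of these two teeth.

The resulting graph is simple and has maximum degree three. It consists of disjoint $2\times k$ grids and single nodes, joined by bridges, so it is outerplanar. It has $2^qq(k+1)$ nodes, and Theorem 3.1 applies to it. □

For the lower bound in Theorem 1.2(i), take $b=\lceil w/2\rceil$ and $q=\lfloor\frac12\log(m/w^2)\rfloor\ge2$. Taking $w=\lfloor\sqrt m/4\rfloor$ gives (ii). The two corollaries give (iii) and (iv). All numbers in the tree and outerplanar examples have $O(\log^2m)$ bits, so their iteration counts are superpolynomial in the input length as well.

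## 4. The upper bounds

By Lemma 2.3, it remains to count the distinct values of $\nu_t$. We use the principle that an arc whose flow is far from its bounds can be contracted, as in Orlin (1993). Here an arc is contracted only for a short range of $\lambda$. Many components are merged at once, as in Borůvka's spanning tree algorithm, so that $O(\log n)$ rounds suffice.

Form $\bar G$ by adding a node $o$ and arcs $(o,i)$, $i\in N$, with cost zero and bounds $[0,\infty)$. It has $\bar m=m+n\le3m$ arcs. The new arcs carry the slacks of (2.2), which becomes a flow problem on $\bar G$ with excess exactly $\lambda$ at every node of $N$. Its feasible region is nonempty and bounded for each $\lambda\ge0$.

Perturb the costs of $\bar G$ to $\tilde c$ so that every undirected cycle has nonzero signed cost, while cycles of nonzero original cost keep their sign. Adding $\varepsilon2^{-i}$ to the $i$-th arc, with $\varepsilon>0$ small, achieves this. The perturbation is used only in the analysis.

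Let $x(\lambda)$ be an optimal flow for $\tilde c$. A feasible flow is optimal exactly when its residual graph has no negative cycle (Busacker and Saaty, 1965). Hence $x(\lambda)$ is also optimal for $c$.

An arc of $\bar G$ is *free at $\lambda$* if $l_a<x_a(\lambda)<u_a$. A value $\lambda\ge0$ is *critical* if the free arcs do not connect $\bar G$. Let $K$ be the set of critical values.

**Lemma 4.1.** *Every positive $\nu_t$ is critical. Moreover, for all $\lambda,\mu\ge0$ and every arc $a$ of $\bar G$,*

$$|x_a(\lambda)-x_a(\mu)|\le n|\lambda-\mu|. \tag{4.1}$$

**Proof.** By Theorem 2.1, both $p^t$ and $p^{t+1}$ are $\nu_t$-optimal. Extended by $p_o=0$, both are compatible with $x(\nu_t)$. An arc of $\bar G$ with exactly one end in $M_t$ has different reduced costs under these two vectors. One of the two costs is nonzero, so the arc is not free. This proves the first assertion.

Decompose $x(\lambda)-x(\mu)$ into path and cycle flows that agree with it in sign on every arc. A cycle flow could be added to $x(\mu)$, or subtracted from $x(\lambda)$, without losing feasibility. One of these operations would decrease the perturbed cost. Hence there are only paths, and their total value is $n|\lambda-\mu|$. □

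The next lemma shows that critical values occur at only a few scales of distance from any given point. This is why our bounds do not depend on the size of the data. Let $\eta=1/(n\bar m)$.

**Lemma 4.2.** *For every $\mu\ge0$, the set $K\setminus\{\mu\}$ can be partitioned into $O(m^4)$ classes so that*

$$|\lambda-\lambda'|<\eta|\lambda-\mu|$$

*whenever $\lambda$ and $\lambda'$ belong to the same class.*

**Proof.** Let $\lambda\in K\setminus\{\mu\}$. In the spanning subgraph of arcs free at $\lambda$, let $M$ be a component not containing $o$. The net flows into $M$ under $x(\lambda)$ and $x(\mu)$ differ by $|M||\lambda-\mu|$. Hence some arc $a$ with exactly one end in $M$ satisfies

$$s:=|x_a(\lambda)-x_a(\mu)|\ge|\lambda-\mu|/\bar m.$$

Together with (4.1), this gives $s/n\le|\lambda-\mu|\le\bar ms$. Since $x_a(\lambda)$ is a bound of $a$, the number $s$ is the distance from $x_a(\mu)$ to a bound. For fixed $\mu$, it therefore has at most $2\bar m$ possible values.

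Classify $\lambda$ by the sign of $\lambda-\mu$ and by the integer $\lfloor\log_{1+\eta}|\lambda-\mu|\rfloor$. The required inequality holds within each class. The number of nonempty classes is at most $4\bar m\,(2+\log_{1+\eta}(n\bar m))=O(m^4)$. □

In what follows, a *forest* contains all nodes of $\bar G$, and directions are ignored. For distinct components $X,Y$ of a forest, let $m_{XY}$ be the number of arcs of $\bar G$ between them.

**Lemma 4.3.** *Let $X$ be a component of a forest $F$, with $o\notin X$. There is a set $Z(X)$ of at most $\prod_{Y\ne X}(m_{XY}+1)$ real numbers with the following property.*

*Suppose that all arcs of $F$ are free at $\lambda$, and that $|\lambda-z|\ge\delta>0$ for all $z\in Z(X)$. Then for some arc $a$ with exactly one end in $X$, the flow $x_a(\lambda)$ is at distance at least $\delta/\bar m$ from both bounds.*

**Proof.** Reversing arcs if necessary, assume that all arcs with exactly one end in $X$ leave $X$. Fix prices $\pi$ for which the perturbed reduced costs $\theta_a=\tilde c^{\,\pi}_a$ vanish on $F$. Two arcs $a,a'$ from $X$ to the same component $Y$ form, with paths of $F$, a cycle of signed cost $\theta_a-\theta_{a'}$. Hence $\theta_a\ne\theta_{a'}$. Order the arcs from $X$ to $Y$ by increasing $\theta_a$.

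A *pattern* assigns, for every $Y$, upper bounds to an initial segment of this order and lower bounds to the remaining arcs. There are at most $\prod_Y(m_{XY}+1)$ patterns. For each pattern with finite entries, put in $Z(X)$ its net flow into $X$ divided by $|X|$.

Now let $\lambda$ be as stated, and take optimal dual prices for the perturbed problem at $\lambda$. The arcs of $F$ are free, so these prices differ from $\pi$ by a constant $\alpha_Y$ on each component $Y$. An arc from $X$ to $Y$ has reduced cost $\theta_a-(\alpha_X-\alpha_Y)$. It is at its upper bound if this number is negative and at its lower bound if it is positive. For each $Y$, the number is zero for at most one arc.

Rounding every flow on an arc leaving $X$ to a nearest bound therefore gives a pattern with finite entries. The net flow into $X$ was $\lambda|X|$, so the rounding changes it by at least $\delta|X|\ge\delta$. Some arc is thus rounded by at least $\delta/\bar m$. □

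**Theorem 4.4.** *Let $w\ge1$. Suppose that every simple minor of the undirected graph underlying $G$ has at most $w$ times as many edges as nodes. Then the number of critical values, and the number of iterations under the largest cut rule, are at most*

$$2^{O(w\log^2(2+m/w^2))}.$$

**Proof.** For a forest $F$, let $K(F)$ be the set of critical values at which all its arcs are free. Call a component *ordinary* if it does not contain $o$. Let $\Psi(r)$ be the maximum of $1+|K(F)|$ over forests with $r$ ordinary components. Then $\Psi(0)=1$ and $\Psi(n)=1+|K|$.

Fix $F$ with $r\ge1$ ordinary components. For such a component $X$, let $g_X$ be the number of components adjacent to it in $\bar G$, and let $m_X=\sum_Ym_{XY}$. The ordinary components are connected in $G$, so contracting them gives a minor of $G$. Allowing also for the component of $o$, we obtain

$$\sum_Xg_X\le2wr+r\le3wr,\qquad\qquad\sum_Xm_X\le2\bar m\le6m.$$

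Let $W=12w$, and call $X$ *light* if $g_X\le W$ and $m_X\le24m/r$. Each condition fails for at most $r/4$ ordinary components, so at least $r/2$ are light.

Note that $1\le g_X\le r$, and that $(1+y/g)^g$ increases with $g$ for $y>0$. For a light $X$, the inequality of arithmetic and geometric means gives $|Z(X)|\le(1+m_X/g_X)^{g_X}\le\exp f(r)$, where

$$f(r)=g\ln\Big(1+\frac{24m}{rg}\Big),\qquad g=\min\{r,W\}.$$

Let $Z$ consist of zero and the nonnegative members of the sets $Z(X)$ with $X$ light. Then $|Z|\le3m\exp f(r)$. Assign each member of $K(F)\setminus Z$ to a nearest point $\mu\in Z$, and divide the values assigned to $\mu$ into classes by Lemma 4.2.

Consider one class, fix a member $\lambda$, and let $\delta=|\lambda-\mu|$. Since $0\in Z$, the negative members of the sets $Z(X)$ are also at distance at least $\delta$ from $\lambda$. Lemma 4.3 thus gives, for every light $X$, an arc joining it to another component whose flow at $\lambda$ is at least $\delta/\bar m$ from both bounds. By (4.1), at any other member of the class this flow differs by less than $n\eta\delta=\delta/\bar m$. These arcs are therefore free throughout the class.

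Add them to $F$ one at a time, omitting those that close a cycle, and call the result $F'$. The class is contained in $K(F')$. Every light component has been merged with another component. Merging $s\ge2$ components reduces their number by $s-1\ge s/2$, so $F'$ has at most $3r/4$ ordinary components. Summing over the classes, and counting the points of $Z$, we get

$$\Psi(r)\le O(m^5)\,\exp f(r)\max_{r'\le3r/4}\Psi(r').$$

Consequently, for some positive integers $n=r_1,r_2,\dots$ with $r_{j+1}\le3r_j/4$,

$$\ln\Psi(n)\le O(\log n\,\log 2m)+\sum_jf(r_j). \tag{4.2}$$

Let $Q=2+24m/W^2$. We split the sum into three ranges.

For $r\le W$,

$$f(r)\le r\ln Q+2r\ln(W/r)\le r\ln Q+2\sqrt{Wr}.$$

The $r_j$ decrease geometrically, so this range contributes $O(W\ln Q)$.

For $W<r\le QW$ we have $f(r)\le W\ln Q$, and there are $O(\ln Q)$ terms.

For $r>QW$ we have $f(r)\le24m/r\le QW^2/r$, and these terms add up to $O(W)$.

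The sum in (4.2) is therefore $O(w\log^2Q)$. Since $n\le2m\le12w^2Q$, the first term is $O(\log^2w+\log^2Q)=O(w\log^2Q)$ as well. This bounds $|K|$. By Lemmas 2.3 and 4.1, there are at most $n|K|$ iterations. □

**Proof of Theorem 1.2.** The lower bounds were proved in Section 3.

Treewidth does not increase under taking minors, and a simple graph with $r$ nodes and treewidth at most $w$ has at most $wr$ edges. Thus Theorem 4.4 gives (i).

A simple minor of $G$ with $r$ nodes has at most $\min\{m,r^2\}\le r\sqrt m$ edges, so $w=\sqrt m$ gives (ii). For planar graphs we may take $w=3$, which gives (iii).

For (iv), take $w=n$ in (4.2). Only the first of the three ranges occurs, and $m\le kn^2$ gives $Q\le2+k$. Both terms of (4.2) are then $O(n\log(k+1))$. □

The factor $n$ in (4.1), and the lower estimates in Lemmas 4.2 and 4.3, reflect the fact that the excesses of all nodes change at the same rate. When only the flow value between one source and one sink varies, sparse networks can have $2^{\Omega(m)}$ breakpoints. See the counting networks of Disser and Skutella (2019), which follow Zadeh (1973).

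## 5. Other tie-breaking rules

The bound on the number of distinct values of $\nu_t$ holds for every tie-breaking rule. The number of iterations spent at one value, however, can be unbounded. The example below is a dual counterpart of the nonterminating examples for the Ford–Fulkerson method. Its three-arc path follows Zwick (1995), and the simulation of Euclid's algorithm follows Backman and Huynh (2018).

**Theorem 5.1.** *There is a graph with five nodes and seven arcs, all with bounds $[0,1]$, on which suitable tie-breaking has the following effects.*

(a) *For some irrational costs, the algorithm does not terminate, and its prices converge to a nonoptimal vector.*

(b) *For some integer costs of absolute value at most $C$, the algorithm takes $\Omega(C)$ iterations.*

**Proof.** Let $\alpha,\beta>0$ and $C=3(\alpha+\beta)$. The arcs $(1,2)$, $(2,3)$, $(3,4)$ have costs $\alpha,0,\beta$. The arcs $(5,i)$, $i=1,\dots,4$, have cost $-C$. The graph is acyclic, so the optimal value is zero.

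Let $s_1,s_2,s_3$ be the reduced costs of the first three arcs. Suppose that they are nonnegative, that $p_5=0$, and that all prices are below $C$. The flow with one unit on each arc $(5,i)$ and zero elsewhere is then compatible, so $\nu(p)\le1$ by (2.1). A cut $M\subseteq\{1,2,3,4\}$ has mean surplus one, and may be selected, whenever no arc of zero reduced cost leaves it.

Suppose that $(s_1,s_2,s_3)=(y,0,z)$ with distinct $y,z>0$, and let $\gamma=\min\{y,z\}$. Select $\{1,3\}$. The step has length $\gamma$ and leads to $(y-\gamma,\gamma,z-\gamma)$. Next select $\{1,2,4\}$ if $y>z$, and $\{2\}$ otherwise. This step also has length $\gamma$, and it leads to $(y-z,0,z)$ or $(y,0,z-y)$, respectively.

These two iterations perform one subtraction of Euclid's algorithm. They decrease $s_1+s_3$ by $\gamma$ and raise each price by at most $2\gamma$. Starting from $p=0$, all prices therefore stay below $2(\alpha+\beta)$. Hence no arc $(5,i)$ ever blocks, and the suppositions above remain valid.

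If $\alpha/\beta$ is irrational, the process never ends. The prices are nondecreasing and bounded, so they converge. Throughout the run,

$$D(p)=\sum_{i=1}^4(p_i-C)\le-4(\alpha+\beta),$$

so the limit is not optimal. This proves (a). If $\beta=1$ and $\alpha$ is an integer, the process lasts at least $2(\alpha-1)$ iterations, which proves (b). □

The constants in the exponents of Theorem 1.2 remain open. In particular, for $n$ nodes without parallel arcs, the worst case of the largest cut rule lies between $\Omega(3^n)$ and $2^{O(n)}$, and we have not determined the base.

## References

S. Backman and T. Huynh (2018), "Transfinite Ford–Fulkerson on a finite network", *Computability* **7**; arXiv:1504.04363.

R.G. Busacker and T.L. Saaty (1965), *Finite Graphs and Networks: An Introduction with Applications*, McGraw-Hill, New York.

Y. Disser and M. Skutella (2019), "The simplex algorithm is NP-mighty", *ACM Trans. Algorithms* **15**; arXiv:1311.5935.

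T.R. Ervolina and S.T. McCormick (1993), "Two strongly polynomial cut cancelling algorithms for minimum cost network flow", *Discrete Appl. Math.* **46**, 133–165.

S. Fujishige, K. Murota and A. Shioura (2015), "Monotonicity in steepest ascent algorithms for polyhedral L-concave functions", *J. Oper. Res. Soc. Japan* **58**, 184–208.

A.V. Goldberg and R.E. Tarjan (1989), "Finding minimum-cost circulations by canceling negative cycles", *J. Assoc. Comput. Mach.* **36**, 873–886.

R. Hassin (1983), "The minimum cost flow problem: A unifying approach to dual algorithms and a new tree-search algorithm", *Math. Programming* **25**, 228–239.

R. Hassin (1992), "Algorithms for the minimum cost circulation problem based on maximizing the mean improvement", *Oper. Res. Lett.* **12**, 227–233.

J.B. Orlin (1993), "A faster strongly polynomial minimum cost flow algorithm", *Oper. Res.* **41**, 338–350.

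N. Zadeh (1973), "A bad network problem for the simplex method and other minimum cost flow algorithms", *Math. Programming* **5**, 255–266.

U. Zwick (1995), "The smallest networks on which the Ford–Fulkerson maximum flow procedure may fail to terminate", *Theoret. Comput. Sci.* **148**, 165–170.
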